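# Sorting Suffices for Sum-Product: Faster Approximate Message-Passing under Independent Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

McAuley and Caetano showed that sorting speeds up max-product message-passing when the factors have independent order statistics. Their method does not compute marginals. We show that the same assumption speeds up *sum-product* message-passing, and by a larger power of the number of states $N$. For a clique of fixed size, we use only the sorting permutations to select $\mathrm{polylog}(N)/\varepsilon^2$ weighted terms for each entry of a message. With high probability, these terms give every entry to relative error $\varepsilon$, simultaneously for all non-negative potentials with those orders.

The result extends to arbitrary non-negative tables whose axes are permuted independently and uniformly at random. For such models we approximate the partition function and all factor marginals in expected time $\tilde O(N^w)$ times a polynomial in the model size and $1/\varepsilon$. Here $w$ is the larger of the branchwidth and the factor size, both held constant. For a pairwise clique with a fixed number $s$ of nodes, the partition function needs only the exponent $s/4+3/2$. Finally, if the rows of a pairwise prior have independent uniform orders, then with high probability it can be preprocessed so that *every* incoming message is updated, to relative error $\varepsilon$, in expected time $\tilde O(N/\varepsilon^2)$.

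## 1 Introduction

In a model of treewidth $t$ with $N$ states per node, the junction-tree algorithm takes time proportional to $N^{t+1}$. It pays this cost even when the factors are much smaller than the cliques created by triangulation.

McAuley and Caetano (2009) reduced the cost for MAP-inference. They sort each factor and discard terms that are beaten in every factor by some other term. Under independent order statistics, this lowers the exponent by $1/2$ for a triangle of pairwise factors, and by $1/K$ for a clique of $K$-ary factors.

Marginals require a different core operation,

$$\sum_{k=1}^N \mathbf v_a[k]\times \mathbf v_b[k]. \tag{1}$$

Every term now contributes, and McAuley and Caetano explicitly exclude this case. Keeping only the largest terms fails when the mass is spread out, while uniform sampling fails when it is concentrated. Both situations can occur in different entries of one message.

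We show that order statistics are nevertheless enough. A term that is dominated by $D$ terms carries at most a $1/D$ fraction of the sum, whatever the values are. It can therefore be sampled at a rate of about $1/D$. The work lies in bounding $D$ for structured multidimensional tables, and in finding the sampled terms without visiting the rest.

We also address a second issue. An analysis of one message assumes that the incoming messages are suitably random, but those messages are outputs of earlier computations. We use a weaker assumption that is provably inherited by computed messages, which gives guarantees for whole models.

### 1.1 Summary of Results

Potentials are non-negative, may contain zeros, and may have any dynamic range. Clique sizes and widths are constants.

- **One message (Theorem 1).** Under independent order statistics, or the weaker Definition 1, we obtain every entry to relative error $\varepsilon$ with high probability. With two factors, the expected time is $\varepsilon^{-2}$ times the size of the input and output, up to logarithmic factors.
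- **Larger cliques (Proposition 1).** Under the same assumption, the exponent for $K$-ary factors in a $(K+1)$-clique drops by $2/K$. For a pairwise $s$-clique and an output of bounded size it is $s/4+O(1)$. The max-product exponent of McAuley and Caetano is $5s/6$.
- **Whole models (Theorem 2).** Suppose the tables are arbitrary but have independently permuted axes. Then the exponent $t+1$ can be replaced by the larger of the branchwidth and the factor size. It can also be replaced by $t+1-2/t$, provided $t\ge2$ and no factor has more than $t$ nodes.
- **Arbitrary messages (Theorem 3).** If a pairwise prior has independent, uniformly ordered rows, an approximate update takes nearly linear time in $N$ after preprocessing. The incoming message may depend on the prior in any way.

In Theorems 1 and 2, both the running time and the accuracy rely on the randomness of the input. In Theorem 3, only the running time does.

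### 1.2 Related Work

The sorted-list primitive of McAuley and Caetano is closely related to the algorithm of Fagin (1999). Felzenszwalb and McAuley (2011) compute min-sum matrix products in expected time $O(N^2\log N)$ for independent uniform entries; see also Moffat and Takaoka (1987). Alman and Vassilevska Williams (2026) give a truly subcubic worst-case algorithm. These results concern optimization rather than summation.

Sum-product inference can be accelerated exactly by fast matrix multiplication. A branch decomposition of width $\beta$ gives the exponent $\omega\beta/2$ (Dorn, 2006), and a recent preprint gives $\omega\le 9/4$ (OpenAI, 2026). For our random inputs and approximate outputs, Theorem 2 attains the exponent that $\omega=2$ would give. For large cliques, $s/4$ is well below the $2s/3$ that $\omega=2$ would give.

Sampling methods for matrix products control large entries (Cohen and Lewis, 1999) or a norm of the error (Drineas et al., 2006). We need relative error in *every* entry, since a small entry may later be multiplied by a large one. Stochastic belief-propagation (Noorshams and Wainwright, 2011) has linear-time updates, but its guarantees concern convergence over many iterations.

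Our exponent comes from work on *detecting* a fixed subgraph in a random graph (Rossman, 2008; Li et al., 2017). The closest algorithm is that of Rosenthal (2019), who achieves this exponent by sort-merge joins. In our terms, he decides whether the partition function is nonzero for independent 0/1 entries at threshold density. We use his join procedure, his description of the exponent by allocations, and his bound for cliques.

Several other ingredients are borrowed:

- Splitting a relation into nearly uniform parts follows Alon et al. (2007) and Marx (2013). Our version must also respect an order.
- Sampling each variable at its own rate is used for approximate counting by Dell et al. (2022).
- Sampling a term according to its largest possible share is sensitivity sampling (Langberg and Schulman, 2010).
- Our tail bounds adapt the moment argument of Janson et al. (2004) and the disjoint-copies argument of Bollobás (1988).

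## 2 Background

| Notation | Meaning |
|---|---|
| $[N]$ | the states $\{1,\dots,N\}$ of each node |
| $X$, $M$, $I=X\setminus M$ | a clique, its output nodes, and its summed nodes |
| $\mathcal F$ | a list of factor scopes covering $X$; repeats are allowed |
| $r$, $K$ | the number of factors and the size of the largest |
| $x_U$ | the restriction of an assignment $x$ to $U$ |
| $\varepsilon,\delta\in(0,1/2)$ | relative error and failure probability |
| $\ell$ | $\lceil\log_2(N/\delta)\rceil$ |

The notation $\tilde O$ hides a polynomial in $\ell$. This polynomial and all constants may depend on $(X,M,\mathcal F)$. Arithmetic and comparisons take unit time.

The message to be computed is

$$m(b)=\sum_{x\in[N]^X:\;x_M=b}\ \prod_{F\in\mathcal F}\Phi_F(x_F),\qquad b\in[N]^M, \tag{2}$$

where incoming messages count as factors. Brute force takes $\Theta(N^{|X|})$.

Fixing the output nodes in $\Phi_F$ leaves an array indexed by $[N]^{F\cap I}$, called a *slice*. Its *order* lists its indices by decreasing value, with ties broken uniformly and independently. We write $y\succeq y'$ if $y$ comes no later than $y'$. Potentials are *consistent* with given orders if every slice is non-negative and non-increasing along its order.

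**Definition 1.** The orders are *independently labeled* if the following holds for each $b\in[N]^M$. The joint law of the orders of the $r$ slices selected by $b$ is unchanged when the states of any one node $v\in F\cap I$ are permuted in any one slice $F$.

Independent, uniformly random orders satisfy this definition, so it includes the assumption of McAuley and Caetano. It also permits highly structured slices, since only whole axes are permuted. It requires no independence between different values of $b$.

To state the running time, define an *allocation* $\alpha$ by letting each $v\in I$ divide one unit of mass among the factors containing it. Let $\alpha(F)$ be the total received by $F$. For $\mathcal G\subseteq\mathcal F$, put

$$\Delta_\alpha(\mathcal G)=\Bigl|\bigcup\mathcal G\Bigr|-\sum_{F\in\mathcal G}\alpha(F).$$

A *plan* is a sequence of distinct subfamilies ending in $\mathcal F$, each of which is a single factor or the union of two earlier members. Define

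$$\kappa(\mathcal F,M)=\max_\alpha\ \min_{\text{plan}}\ \max_{\mathcal G\in\text{plan}}\Delta_\alpha(\mathcal G),\qquad w(\mathcal F,M)=\max\{K,\kappa(\mathcal F,M)\}. \tag{3}$$

## 3 Optimizing the Sum-Product Message

We begin informally with the matrix product $m(i,j)=\sum_k\Phi_1(i,k)\Phi_2(j,k)$, each entry of which has the form (1).

Suppose that $k$ has rank about $\rho$ in row $i$ of $\Phi_1$, and rank about $\sigma$ in row $j$ of $\Phi_2$. Then about $\rho\sigma/N$ indices beat it in both rows. We may therefore keep it with probability about $\theta=\min\{1,N/(\rho\sigma)\}$.

We find the kept terms for all pairs $(i,j)$ together. For each dyadic pair $(\rho,\sigma)$, sample the states $k$ at rate $\theta$. Pair the roughly $\rho$ rows in which $k$ has rank about $\rho$ with the roughly $\sigma$ rows in which it has rank about $\sigma$. This produces about $N\theta\rho\sigma\le N^2$ terms.

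The general result is as follows. Proofs are in Appendix A.

**Theorem 1.** *Fix $(X,M,\mathcal F)$ and suppose that the orders are independently labeled. Algorithm 1 reads only the orders, runs in expected time $\tilde O(\varepsilon^{-2}N^{w(\mathcal F,M)})$, and returns weights $a(x)\ge0$. With probability at least $1-\delta$ over the orders and the algorithm's coins, the following both hold.*

1. *For each $b$, only $\tilde O(\varepsilon^{-2})$ assignments with $x_M=b$ have nonzero weight.*
2. *For all potentials consistent with the orders, and all $b$,*

$$(1-\varepsilon)\,m(b)\ \le\sum_{x:\,x_M=b}a(x)\prod_F\Phi_F(x_F)\ \le\ (1+\varepsilon)\,m(b).$$

The values may thus be chosen after the weights are known. In particular, one set of weights serves every temperature.

**Proposition 1.**

1. *If at most two factors meet $I$, then $w=\max\{K,|M|\}$.*
2. *If $I=\{v\}$ and exactly $j\ge2$ factors contain $v$, then $w\le\max\{K,|X|-2/j\}$.*
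3. *If $\mathcal F$ consists of all pairs from $s\ge2$ nodes, then $w\le s/4+3/2+|M|$.*

### 3.1 An Extension to Multidimensional Slices

Ranks are misleading when a slice has several axes. Take two $N\times N$ slices whose $N^{5/4}$ largest entries fill $N^{1/4}$ rows each. After their axes are permuted, these two sets have expected intersection $\sqrt N$, yet they are disjoint with high probability.

We therefore replace ranks by labels that also describe projections. For $S\subseteq[N]^D$ and $U\subseteq D$, a *$U$-fiber* of $S$ consists of its points with a given restriction to $U$. Set

$$L=2^{K+1}(1+K\ell)^{2^K}.$$

A *label* consists of a round number, at most $1+K\ell$, and powers of two $d(U)\in[1,N^K]$ for $U\subseteq D$, with $d(D)=1$. There are $\mathrm{poly}(\ell)$ labels. Write

$$p(U)=\frac{d(\emptyset)}{d(U)\,N^{|U|}}.$$

Here $d(U)$ represents the size of a fiber and $p(U)$ the density of a projection. A label is *admissible* if, for all $U,V\subseteq D$,

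$$p(U)\le 2L,\qquad p(U\cup V)\,p(U\cap V)\le16L^2\,p(U)\,p(V). \tag{4}$$

**Lemma 1.** *Given any order on $[N]^D$ with $|D|\le K$, we can partition $[N]^D$ in time $\tilde O(N^{|D|})$ into pieces with distinct admissible labels. Each piece $P$ has a superset $S$ such that, for every $U\subseteq D$:*

- *(a) every $U$-fiber of $S$ has fewer than $2d(U)$ points;*
- *(b) for every $y\in P$, at least $d(U)/L$ points $y'\in S$ satisfy $y'_U=y_U$ and $y'\succeq y$.*

*The construction commutes with permuting the states on any axis.*

### 3.2 A General Algorithm for Higher-Order Cliques

Fix a tuple $\lambda$ of admissible labels, one for each factor. For $U\subseteq I$, write $d_F(U)$ and $p_F(U)$ for the values that the label of $F$ gives to $U\cap F$. Given sampling rates $\theta_v\in(0,1]$, put

$$\theta(U)=\prod_{v\in U}\theta_v,\qquad \nu(U)=N^{|U|}\,\theta(U)\prod_Fp_F(U).$$

The quantity $\nu(U)$ estimates the number of sampled assignments to $U$ that are compatible with every piece. Set

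$$\Lambda=L^r\ell^2,\qquad A=(16L^2)^r,\qquad B=(2A\Lambda)^{|I|}.$$

All three are polynomial in $\ell$.

**Lemma 2.** *From $\lambda$ we can compute, in time $\tilde O(1)$, a set $W\subseteq I$ and rates $\theta_v$, equal to $1$ on $W$, such that*

$$\nu(I)\le B\,\nu(U)\quad\text{for all }U\subseteq I, \tag{5}$$

$$\nu(U)\ge\Lambda\,\nu(W)\quad\text{whenever }W\subsetneq U\subseteq I. \tag{6}$$

The nodes of $W$ are enumerated and the others are sampled. Inequality (5) keeps the sample small. Inequality (6) ensures that each sampled term has enough dominating terms to justify its weight.

**Algorithm 1: Select the terms of a sum-product message**

1. If $N$ is below a suitable constant, or $\ell^2>N/2$, or $\varepsilon<N^{-|X|}$, return $a\equiv1$.
2. Label the entries of every slice by Lemma 1. Start with $a\equiv0$, stored sparsely.
3. For each admissible tuple $\lambda$, compute $\theta$ by Lemma 2. Then perform $R=\tilde O(\varepsilon^{-2})$ independent trials of the following steps.
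   - For each $v\in I$, put each state in a set $T_v$ independently with probability $\theta_v$.
   - In each factor $F$, retain the entries that have label $\lambda_F$ and have $x_v\in T_v$ for all $v\in F\cap I$.
   - By sort-merge joins along a plan, list all $x\in[N]^X$ retained by every factor.
   - Add $1/(R\,\theta(I))$ to $a(x)$ for each listed $x$.

The number $R$ is specified in Appendix A.3 and the plan in Appendix A.4.

### 3.3 Applying Algorithm 1 Recursively

**Definition 2.** A *shuffled model* starts from arbitrary non-negative tables, including one unary table at each node. In every table other than these unary ones, the states on each axis are then permuted uniformly at random. All the permutations are independent.

Mixtures of shuffled models are covered by conditioning. These include models whose non-unary tables are independent and have i.i.d. entries from any non-negative distributions.

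A *branch decomposition* is a tree whose leaves are the factors and whose internal vertices have degree three. The *separator* of an edge consists of the nodes occurring on both sides of it. The *width* is the size of the largest separator.

**Theorem 2.** *Consider a shuffled model with $n$ nodes and factors in total, each factor having at most $K$ nodes. Suppose that we are given one of the following, with $K$ and the width constant:*

- *(a) a branch decomposition of width $\beta$, in which case let $w=\max\{K,\beta\}$;*
- *(b) a tree decomposition of width $t\ge\max\{2,K\}$, in which case let $w=t+1-2/t$.*

*In expected time $n^4\varepsilon^{-2}N^w\,\mathrm{polylog}(Nn/\delta)$ we can estimate the partition function $Z$ and, if $Z>0$, every entry of the marginal on every factor. With probability at least $1-\delta$ over the model and the coins, all estimates have relative error at most $\varepsilon$.*

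*In case (a), on the same event and if $Z>0$, we can then draw exact samples from the model in expected time $O(nN^w)$ each.*

The branchwidth and treewidth satisfy $\max\{K,\beta\}\le t+1\le\max\{K,3\beta/2\}$ (Robertson and Seymour, 1991). Case (a) can therefore remove up to a third of the exponent. Case (b) gives a saving even when $\beta=t+1$.

## 4 Exploiting Data Independence in Latent Factors

Chains and grids often use a single prior $\Phi$ on every edge. Each update computes

$$m(i)=\sum_k\Phi(i,k)\,u(k),$$

where $u$ combines the observation with earlier messages. Since $u$ depends on $\Phi$, we cannot assume that their orders are independent. Instead, we test whether each row has roughly the expected number of dominating terms, and treat the exceptions exactly.

Let $r_i(k)$ be the rank of $k$ in row $i$, with rank 1 for the largest entry. Offline, we sort every row, and for every column $k$ we list the rows by increasing $r_i(k)$.

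**Algorithm 2: Multiply a preprocessed prior by a message**

1. Sort $u$, and let $s(k)$ be the rank of $k$. Set $R=\lceil120\,\varepsilon^{-2}\ln(N/\delta)\rceil$.
2. For all powers of two $\rho,\sigma\le N$, consider the block of terms with $\rho\le r_i(k)<2\rho$ and $\sigma\le s(k)<2\sigma$. Put $\theta=RN/(\rho\sigma)$. If $\theta\ge1$, add the whole block to the output using the column lists. Otherwise:
   - Sample the columns with $s(k)\le\sigma$ independently at rate $\theta$. Flag each row $i$ for which fewer than $R/4$ sampled columns have $r_i(k)\le\rho$.
   - For each flagged row, add its part of the block exactly by scanning the sorted row.
   - Take a fresh sample of the block's columns at rate $\theta$. For each unflagged row, add its sampled terms with weight $1/\theta$.

**Theorem 3.** *Preprocessing takes $O(N^2\log N)$ time. For every non-negative $\Phi$ and $u$, Algorithm 2 gives all entries of $\Phi u$ to relative error $\varepsilon$, with probability at least $1-\delta$ over its coins.*

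*Suppose that the rows of $\Phi$ have independent uniform orders. Then with probability $1-O(1/N)$ over these orders, the expected running time is $O(\varepsilon^{-2}N\log^2N\,\log(N/\delta))$ for every $u$.*

For a hidden Markov model with such a prior, the computed forward messages are exact for emission weights within a factor $1\pm\varepsilon$ of the given ones. Hence, for any sequence of $Q$ observations with positive likelihood, we obtain the log-likelihood per symbol to within $O(\varepsilon)$. The expected online time is $\varepsilon^{-2}QN\,\mathrm{polylog}(NQ/\delta)$.

## 5 Performance Improvements for Common Model Structures

The table gives exponents of $N$. The last two columns rely on their respective randomness assumptions, and the last omits logarithmic factors and the dependence on $\varepsilon$.

| Computation | Standard | McAuley–Caetano (exact max-product) | This paper (approximate sum-product) |
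|---|---|---|---|
| Message in a pairwise triangle | $3$ | $5/2$ | $2$ |
| Ring or second-order chain, pairwise factors | $3$ | $5/2$ | $2$ |
| $K$-ary factors in a $(K+1)$-clique, $K\ge2$ | $K+1$ | $K+1-1/K$ | $K+1-2/K$ |
| Pairwise $s$-clique, bounded output | $s$ | $5s/6$ | $s/4+O(1)$ |
| Update with a preprocessed prior | $2$ | $3/2$ | $1$ |

The exponents in the first, second and last rows are optimal, since they match the size of the input or output.

For pairwise factors on a graph $G$, our $\kappa(\mathcal F,\emptyset)$ is the parameter $\kappa(G)$ of Li et al. (2017); see Rosenthal (2019, Section 3 and Appendix A). Li et al. give distributions with independent 0/1 entries for which constant-depth circuits need size $N^{\kappa(G)-o(1)}$ to decide whether $Z>0$ with probability $1-o(1)$. Apart from reading the input, Theorem 1 approximates $Z$ for arbitrary shuffled tables with this same exponent. Our algorithm is not a constant-depth circuit, so this is evidence of optimality rather than a proof.

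### 5.1 Failure Cases

Some assumption on the orders is necessary in Theorem 1. If the two lists in (1) have opposite orders, then for each $k$ there are consistent 0/1 potentials whose only nonzero term is $k$. Weights that work for all consistent potentials must then use all $N$ terms.

## 6 Discussion and Future Work

Our results are asymptotic, and we report no experiments. The power of $\log N$ in Theorem 1 grows exponentially with the factor size, so the theorem says nothing useful about binary nodes in large cliques. Algorithm 2 has much smaller overhead.

The terms selected by Algorithm 1 also serve for maximization. Given an assignment $x$, apply Theorem 1 to the potentials that indicate $y\succeq x_{F\cap I}$ in each slice. Their sum is positive, so some selected assignment dominates $x$. On the event of the theorem, the selected terms therefore contain an exact maximizer for every entry.

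Algorithm 1 does not detect a violation of Definition 1. It would be useful to have a version that, like Algorithm 2, is accurate on every input and merely slows down on unfavorable ones.

## 7 Conclusion

Under independent order statistics, sorting identifies a small weighted set of terms that approximates every entry of a sum-product message. The same holds for arbitrary tables with independently permuted axes, and computed messages inherit this property. For such models, approximate marginalization needs an exponent no larger than the branchwidth or the factor size, and for large pairwise cliques a much smaller one.

## Appendix A: Analysis of the Algorithms

In the cases covered by step 1 of Algorithm 1 we have $N^{|X|}=\tilde O(\varepsilon^{-2})$, so Theorem 1 is immediate. We exclude these cases in A.1–A.4.

Call a probability *negligible* if it is $\exp(-\Omega(\ell^2))$. A union of $N^{O(1)}$ negligible events is negligible, and has probability below $\delta$ once $N$ exceeds a constant.

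### A.1 Labels and Sampling Rates

**Proof of Lemma 1.** Maintain a pool $Q$, initially $[N]^D$. In each round, give each $y\in Q$ the vector $d$ in which $d(U)$ is the size of its $U$-fiber in $Q$, rounded down to a power of two. Group the points with the same vector into a class $S$. There are at most $(1+K\ell)^{2^K}$ classes. Each satisfies (a), and each meets at most $|Q|/d(U)$ of the $U$-fibers.

Let $P$ consist of the points of $S$ that satisfy (b) for all $U$. In one $U$-fiber of $S$, fewer than $d(U)/L$ points violate (b) for that $U$. A given class and set $U$ thus account for at most $|Q|/L$ violations. By the choice of $L$, at most $|Q|/2$ points have any violation.

Output the nonempty sets $P$, labeled by the round and the vector $d$, and make the remaining points the next pool. There are at most $1+K\ell$ rounds, each implemented by sorting. No step refers to the names of states.

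It remains to check admissibility. If $P\ne\emptyset$, then (b) gives $|S|\ge d(\emptyset)/L$. Let $y$ be uniform in $S$. By (a), each value of $y_U$ has probability at most $2Ld(U)/d(\emptyset)$. There are at most $2d(\emptyset)/d(U)$ such values. Hence its entropy satisfies

$$\log\frac{d(\emptyset)}{2L\,d(U)}\le H(y_U)\le\log\frac{2d(\emptyset)}{d(U)}.$$

The first part of (4) follows from $H(y_U)\le|U|\log N$. The second follows from submodularity of entropy. ∎

**Proof of Lemma 2.** Put $f(U)=\nu(U)\Lambda^{-|U|}$. For any rates, (4) gives

$$f(U\cup V)\,f(U\cap V)\le A\,f(U)\,f(V). \tag{7}$$

Start with all rates equal to 1. Let $W$ minimize $f$, and put $f_0=f(W)$. While some $v\notin W$ has $f(U)\ge2f_0$ for every $U\ni v$, halve $\theta_v$. All initial values of $f$ lie between $N^{-O(1)}$ and $N^{O(1)}$, so there are $O(\log N)$ halvings.

Throughout, $f\ge f_0=f(W)$, which gives (6).

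At the end, each $v\notin W$ belongs to a set $U_v$ with $f(U_v)<2f_0$. By (7) and $f\ge f_0$, taking the union of any set with $U_v$ multiplies its $f$-value by at most $2A$. Starting from $W$, we obtain $f(I)\le(2A)^{|I|}f_0$. Therefore $\nu(I)\le Bf_0\le B\nu(U)$ for every $U$. ∎

### A.2 Two Tail Bounds

Fix $b$ and $\lambda$. By Definition 1, applying independent uniform permutations $\pi_{F,v}$ to the axes of the selected slices preserves their joint law. The sets of Lemma 1 move with the entries.

We condition on the slices before these permutations are applied. The sets $P_F\subseteq S_F$ with label $\lambda_F$ are then fixed, and an assignment $x\in[N]^I$ reads the entry

$$\pi_F(x)=\bigl(\pi_{F,v}(x_v)\bigr)_{v\in F\cap I}.$$

If some $P_F$ is empty, both lemmas below are trivial. We shall use the identity

$$\frac{\nu(I)}{\nu(U)}=N^{|I\setminus U|}\,\theta(I\setminus U)\prod_F\frac{d_F(U)}{N^{|F\cap(I\setminus U)|}}. \tag{8}$$

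**Lemma 3.** *Let $Y$ be the number of assignments listed for $b$ in one trial for $\lambda$. Then $Y=O(\ell^{2|I|}B)$, except with negligible probability.*

**Proof.** A *match* consists of $x\in[N]^I$ and a point $y^F\in P_F$ for each $F$. It *occurs* if $\pi_F(x)=y^F$ for all $F$ and $x_v\in T_v$ for all $v$. Thus $Y$ counts the matches that occur.

Let $k=\ell^2\le N/2$, and condition on the occurrence of fewer than $k$ specified matches. Classify a further match by the set $U$ of nodes at which it reuses a state of one of those matches.

There are at most $k^{|U|}$ choices for $x_U$. Each choice determines the restriction of every $y^F$ to $U$, leaving at most $2d_F(U)$ choices for $y^F$. There are at most $N^{|I\setminus U|}$ choices for the rest of $x$. Each resulting match occurs with conditional probability at most

$$\theta(I\setminus U)\prod_F(2/N)^{|F\cap(I\setminus U)|}.$$

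Sum over $U$ and apply (8) and (5). The conditional expectation of $Y$ is at most $Ck^{|I|}B$ for a constant $C$. Induction gives $\mathbb E Y^k\le(Ck^{|I|}B)^k$, and Markov's inequality gives $\Pr(Y>eCk^{|I|}B)\le e^{-k}$. ∎

For $z\in[N]^W$, consider in each $S_F$ the fiber over $(\pi_{F,v}(z_v))_{v\in F\cap W}$. Call $z$ *live* if each of these fibers meets the corresponding $P_F$. For live $z$, let $C_F$ be the first $\lceil d_F(W)/L\rceil$ points of the fiber. By Lemma 1(b), these points exist, and each comes no later than any point of $P_F$ in the fiber. Define

$$G(z)=\{x'\in[N]^I:\ x'_W=z,\ \ \pi_F(x')\in C_F\text{ for all }F\}.$$

Consequently:

> **(D)** If $x$ has labels $\lambda$, then $x_W$ is live, and every $x'\in G(x_W)$ comes no later than $x$ in every slice.

We use the following consequence of McDiarmid (2002, Theorem 1.1). Let $h$ be a non-negative integer function of independent random variables and independent uniform permutations. Suppose that changing one variable, or swapping two values of one permutation, changes $h$ by at most 2. Suppose also that, whenever $h=j$, some $cj$ or fewer variables and permutation values certify that $h\ge j$. Then, for any median $h_0$,

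$$\Pr(h=0)\le2\exp(-\Omega(h_0/c)). \tag{9}$$

**Lemma 4.** *Except with negligible probability, every live $z$ has $|G(z)|\ge1/(2\theta(I))$.*

**Proof.** Let $J=I\setminus W$, so that $\theta(J)=\theta(I)$. If $J$ is empty, then $G(z)=\{z\}$ and $\theta(I)=1$.

Otherwise fix $z$ and condition on all permutations at nodes of $W$. This determines whether $z$ is live and, if so, fixes the sets $C_F$. Suppose that it is live, and let $V$ count the assignments in $G(z)$ that survive the sampling. By (8),

$$\mu:=\mathbb EV=N^{|J|}\theta(J)\prod_F\frac{|C_F|}{N^{|F\cap J|}}\ \ge\ L^{-r}\,\frac{\nu(I)}{\nu(W)}.$$

Define matches as before, using $C_F$ in place of $P_F$, and condition on one match occurring. Consider the matches that agree with it on exactly the nodes $U\subseteq J$, within $J$. For $U=\emptyset$, the expected number that occur is at most $(1+O(1/N))\mu$. For $U\ne\emptyset$, the count in Lemma 3, followed by (6), bounds this expectation by

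$$O\!\left(\frac{\nu(I)}{\nu(W\cup U)}\right)=O\!\left(\frac{L^r\mu}{\Lambda}\right)=O(\mu/\ell^2).$$

Let $V'$ count the ordered pairs of surviving assignments that agree somewhere on $J$, including identical pairs. We have shown that

$$\mathbb EV'=O(\mu^2/\ell^2),\qquad \operatorname{Var}V=O(1/N+1/\ell^2)\,\mu^2.$$

By the inequalities of Chebyshev and Markov, with probability greater than $1/2$ we have both $V\ge\mu/2$ and $V'\le4\,\mathbb EV'$.

Let $h$ be the size of the largest family of surviving assignments that pairwise differ at every node of $J$. Turán's theorem gives $h\ge V^2/V'$ when $V>0$. Every median of $h$ is therefore $\Omega(\ell^2)$.

A swap in $\pi_{F,v}$ affects only assignments using one of two states of $v$, so it changes $h$ by at most 2. Changing one sampling indicator changes $h$ by at most 1. A family of size $j$ is certified by $O(j)$ indicators and permutation values. By (9), $\Pr(V=0)$ is negligible.

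Finally, for any permutations with $|G(z)|<1/(2\theta(I))$, the sampling gives $V=0$ with probability at least $1/2$. Such permutations thus have probability at most $2\Pr(V=0)$. A union bound over $z$ completes the proof. ∎

### A.3 Proof of Theorem 1: Accuracy

Group the work into $R$ independent *passes*, each containing one trial for every $\lambda$. Let $Y_b$ be the number of assignments listed for $b$ in one pass. Let $Y^*=\mathrm{poly}(\ell)$ be the bound of Lemma 3 multiplied by the number of tuples $\lambda$, and set

$$R=\lceil Y^*\ell^2/\varepsilon^2\rceil.$$

Except with negligible probability, the orders have two properties:

- The conclusion of Lemma 4 holds for all $b$ and $\lambda$.
- For every $b$, the conditional probability of $Y_b>Y^*$, given the orders, is negligible.

The second property follows from Lemma 3 and Markov's inequality. Fix orders with both properties.

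First consider 0/1 potentials. Fix $b$, choose a prefix of the order of each selected slice, and let $\mathcal A$ be the set of assignments whose entries lie in all these prefixes. One pass gives the estimate

$$E=\sum_\lambda\frac{\#\{x\in\mathcal A\text{ listed for }\lambda\}}{\theta_\lambda(I)}.$$

Each $x$ has exactly one tuple $\lambda$ and is listed with probability $\theta_\lambda(I)$. Hence $\mathbb EE=|\mathcal A|$. If $\mathcal A$ is empty, then $E=0$, so assume that it is not.

If some $x\in\mathcal A$ has labels $\lambda$, then (D) gives $G(x_W)\subseteq\mathcal A$. Lemma 4 then gives $1/\theta_\lambda(I)\le2|\mathcal A|$. Therefore

$$0\le E/|\mathcal A|\le2Y_b\le2N^{|I|}.$$

Truncating $E/|\mathcal A|$ at $2Y^*$ lowers its mean by a negligible amount. This amount is below $\varepsilon/2$, since $\varepsilon\ge N^{-|X|}$. The truncated variable has variance at most $2Y^*$. By Bernstein's inequality, its average over $R$ passes is within $\varepsilon/2$ of its mean, except with probability

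$$2\exp\bigl(-\Omega(R\varepsilon^2/Y^*)\bigr),$$

which is negligible.

Since $R=N^{O(1)}$, except with negligible probability every pass has $Y_b\le Y^*$ for every $b$. The truncation then has no effect, and at most $RY^*$ assignments per entry receive weight. This proves part 1.

There are only $N^{O(1)}$ choices of $b$ and prefixes, so the estimate has relative error at most $\varepsilon$ for all of them simultaneously. Every consistent slice is a non-negative combination of indicators of prefixes. Both (2) and its weighted estimate are linear in each slice. Expanding the product proves part 2. ∎

### A.4 Proof of Theorem 1: Running Time

Fix $\lambda$. Assign each $v\in I$ to one factor $F(v)$ containing it, and put

$$q_F=\min\{1,2p_F(I)\}\prod_{v:\,F(v)=F}\theta_v.$$

By Lemma 1(a), the piece $P_F$ has density at most $\min\{1,2p_F(I)\}$ in its slice. For a fixed assignment, the entries $\pi_F(x)$ are independent and uniform. The expected size of the join of the retained entries of a subfamily $\mathcal G$ is thus at most

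$$N^{|\bigcup\mathcal G|}\prod_{F\in\mathcal G}q_F. \tag{10}$$

Among the constantly many plans, Algorithm 1 uses one that minimizes the largest value of (10).

Let $B'=(4L)^rB$. For nonempty $U\subseteq I$, use $p_F(I\setminus U)\le2L$ and then (5) to obtain

$$\prod_{F:\,F\cap U\ne\emptyset}q_F\ \le\ (4L)^r\,\theta(U)\prod_F\frac{p_F(I)}{p_F(I\setminus U)}\ =\ \frac{(4L)^r}{N^{|U|}}\cdot\frac{\nu(I)}{\nu(I\setminus U)}\ \le\ \frac{B'}{N^{|U|}}.$$

Give factor $F$ the capacity $\log_N(B'/q_F)\ge0$. The factors meeting any $U$ then have total capacity at least $|U|$. By the max-flow min-cut theorem, some allocation $\alpha$ respects these capacities, so that $q_F\le B'N^{-\alpha(F)}$.

Hence (10) is at most $(B')^rN^{\Delta_\alpha(\mathcal G)}$. By (3), every join in the chosen plan has expected size $\tilde O(N^\kappa)$.

A sort-merge join takes time linear in its input and output, up to logarithmic factors. Labeling and filtering the factors take $\tilde O(N^K)$. There are $\tilde O(\varepsilon^{-2})$ trials in total, which gives the stated time. ∎

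### A.5 Proof of Proposition 1

A single factor always has $\Delta_\alpha\le K$, and $\Delta_\alpha(\mathcal F)=|M|$.

For part 1, join the factors meeting $I$ first and then add the others. Each union has received all $|I|$ units, so its value is at most $|M|$.

For part 2, first join the two factors with the largest shares, which total at least $2/j$. Then add the others. Each union has value at most $|X|-2/j$.

For part 3, first let $M=\emptyset$ and follow Rosenthal's argument. The pairs have total mass $s$. Deleting a random node from a set of $i+1$ nodes retains each pair with probability $(i-1)/(i+1)$. By downward induction, there are nested sets $U_i$ of size $i$ whose pairs have mass at least $i(i-1)/(s-1)$. Add the pairs in the order given by these sets. Between $U_i$ and $U_{i+1}$, the value is at most

$$i+1-\frac{i(i-1)}{s-1}=1+\frac{i(s-i)}{s-1}\le\frac s4+\frac32.$$

For general $M$, extend the allocation arbitrarily to $M$ and use the same plan. Removing the added mass raises each value by at most $|M|$. ∎

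### A.6 Proof of Theorem 2

Call a random table *exchangeable* if its law is unchanged by permuting the states on any one axis. First rename the states of each node by a fresh uniform permutation, applied in all its tables. This does not change the inference problem. Afterwards all the tables, including the unary ones, are independent and exchangeable.

Independent exchangeable tables satisfy Definition 1. Their products and exact partial sums are exchangeable. So is the approximate message computed from them by Algorithm 1: permuting an output node in all the inputs preserves their joint law, and merely permutes the slices on which the algorithm operates. This holds without conditioning on success.

Use fresh coins for each call, with error $\eta=\varepsilon/(5n)$ and failure probability $\delta/(3n^2)$.

**Case (a).** Compute a message on each directed edge of the branch decomposition, indexed by its separator. A leaf sends an exact partial sum of its table. An internal vertex combines its two other incoming messages by Algorithm 1.

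These two messages depend on disjoint sets of tables and coins, so they are independent. By induction they are exchangeable. Theorem 1 and Proposition 1(1) therefore apply with exponent at most $\beta$. There are at most $3n$ calls.

Suppose that all calls succeed. By non-negativity, every message lies between $(1-\eta)^n$ and $(1+\eta)^n$ times its exact value. The unnormalized marginal on a factor is its table times its incoming message, and summing this gives $Z$. The stated accuracy follows from

$$\left(\frac{1+\eta}{1-\eta}\right)^n\le e^{\varepsilon/2}.$$

To sample, root the tree at a leaf and draw that factor's nodes from its estimated marginal. Then move away from the root.

At an internal vertex, suppose that the separator towards the root has been assigned $b$. Draw the summed nodes in proportion to the product of the two child messages. These nodes belong to both child separators, so the exact normalizer $c(b)$ can be computed in $O(N^\beta)$ time. At a leaf, draw the remaining nodes in proportion to its table.

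Writing $\hat m$ for the computed message towards the root, the probability of the resulting $x$ telescopes to a constant times

$$\prod_F\Phi_F(x_F)\ \prod_{\text{internal vertices}}\frac{\hat m(b)}{c(b)}.$$

Each ratio lies in $[1-\eta,1+\eta]$. Accept $x$ with probability $\prod\bigl((1-\eta)c(b)/\hat m(b)\bigr)$, which lies in $[e^{-\varepsilon/2},1]$. An accepted sample has exactly the required law.

**Case (b).** For each factor in turn, root the tree decomposition at a bag containing it, and eliminate all other nodes from the leaves inward. We maintain that the current tables are independent, exchangeable, and have at most $t$ nodes each.

When $v$ is eliminated, the tables containing it cover at most $t+1$ nodes. If they cover at most $t$, use brute force.

Otherwise, each table omits one of the $t$ nodes other than $v$. Group the tables by an omitted node, and multiply within each group. This leaves between 2 and $t$ independent exchangeable tables, each on at most $t$ nodes. Proposition 1(2) gives the exponent $t+1-2/t$.

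There are at most $n$ calls for each marginal and at most $n^2$ calls in total. The error bound is as in case (a). ∎

### A.7 Proof of Theorem 3

**Accuracy.** For a block with $\theta<1$, let

$$c_i=\#\{k:\ r_i(k)\le\rho,\ s(k)\le\sigma\}.$$

The test count for row $i$ is binomial with mean $\theta c_i$. If $\theta c_i<R/8$, the row escapes flagging with probability at most $e^{-R/24}$.

Condition on the tests, and suppose that no such escape occurs. Each of the $c_i$ counted terms is at least as large as any term of the block in row $i$. In an unflagged row, a weighted sampled term is therefore at most

$$\frac{m(i)}{\theta c_i}\le\frac{8m(i)}R.$$

The estimate of $m(i)$ is unbiased, and its random terms are independent. By Bernstein's inequality, its error exceeds $\varepsilon m(i)$ with probability at most $2e^{-\varepsilon^2R/24}$. There are at most $N^2$ blocks, so the total failure probability is at most

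$$N^3e^{-R/24}+2Ne^{-\varepsilon^2R/24}\le\delta.$$

**Running time.** With probability $1-O(1/N)$, the orders have the following properties for all powers of two $\rho,\sigma\le N$.

1. Each column has rank below $2\rho$ in at most $12\rho+6\ln N$ rows.
2. Suppose that $\rho\sigma\ge16N\ln N$, and put $q=\lceil64N\ln N/\rho\rceil$. For *every* set $S$ of $\sigma$ columns, fewer than $q$ rows are *deficient*, meaning that fewer than $\rho\sigma/(2N)$ of their first $\rho$ entries lie in $S$.

Property 1 follows from a Chernoff bound for a binomial of mean at most $2\rho$, and a union bound.

For property 2, the count in each row is hypergeometric with mean $\rho\sigma/N$. Chernoff bounds apply to sampling without replacement (Hoeffding, 1963), so a row is deficient with probability at most $e^{-\rho\sigma/(8N)}$. The rows are independent. A union bound over $S$ and sets of $q$ rows gives

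$$N^{\sigma+q}\,e^{-q\rho\sigma/(8N)}\le N^\sigma e^{-q\rho\sigma/(16N)}\le N^{-3\sigma}.$$

Summing over $\rho$ and $\sigma$ gives $O(1/N)$.

Now fix orders with both properties, and any $u$. By property 1, reading the column lists for one block takes expected time

$$\min\{1,\theta\}\,\sigma\cdot O(\rho+\log N)=O(RN).$$

If $\theta<1$, property 2 applies to the $\sigma$ largest entries of $u$. Scanning the deficient rows costs $O(q\rho)=O(N\log N)$. Every other row has mean test count at least $R/2$, and so is flagged with probability at most $e^{-R/16}\le1/N$. These rows cost $O(N)$ in expectation.

There are $O(\log^2N)$ blocks, so the expected total is $O(RN\log^2N)$. ∎
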